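\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{teo}{Theorem}[section]
\newtheorem{lema}[teo]{Lemma}
\newtheorem{prop}[teo]{Proposition}
\newtheorem{obs}[teo]{Remark}
\newtheorem{defin}{Definition}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\av}{\mathbf{Av}}
\newcommand{\ce}{\mathcal{E}}
\newcommand{\si}{\sigma}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}

\begin{center}
{\Large\bf A short proof of the higher order expansions}\\[1mm]
{\Large\bf for the overlap of the SK model}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Bardina, M\'arquez-Carreras, Rovira and Tindel showed that, at high
temperature and without external field, the overlap moments of the
Sherrington--Kirkpatrick model have expansions to all orders in integer powers
of $1/N$. We give a short, self-contained proof. It consists of a first order
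cavity computation, carried out modulo the functions that already have an
expansion. No higher cavity derivative is needed, and the sharp moment bounds on
the overlap come out as a consequence. We also obtain by hand the coefficient
that was originally found by computer.
\end{abstract}

\section{Introduction}

The Sherrington--Kirkpatrick (SK) model with $N\ge2$ spins gives a
configuration $\si\in\Sigma_N=\{-1,1\}^N$ the energy $H_N(\si)$ defined by
$$
-H_N(\si)=\frac1{\sqrt N}\sum_{1\le i<j\le N}g_{i,j}\si_i\si_j ,
$$
the $g_{i,j}$ being independent standard Gaussian variables. At inverse
temperature $\beta$, its Gibbs measure has weights $e^{-\beta H_N(\si)}/Z_N$.
Given the $g_{i,j}$, let $\si^1,\si^2,\dots$ be independent samples from this
measure, called replicas. We write $\la f\ra$ for the average of a function of
the replicas, and $\nu(f)=\E\la f\ra$. The overlap of two distinct replicas is
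$$
R_{a,b}=\frac1N\sum_{i\le N}\si_i^a\si_i^b .
$$

For $0\le\beta<1$, the Gaussian fluctuations of $\log Z_N$ are known from
\cite{ALR,CN}, and Talagrand's cavity method \cite{Tbk} gives the leading
behavior of the overlap moments. His question about the following terms was
answered in \cite{BMRT}. The proof there passes back and forth between the
system and its cavity version by four transformations, and treats three cases
according to the parities of the replica indices. De Carvalho Bezerra \cite{B}
later gave an explicit recursion for the coefficients. Related expansions appear
in \cite{BT} for multiple overlaps and, at low order near $\beta=1$, in
\cite{DK}. Both \cite{BMRT} and \cite{B} use Taylor expansions of arbitrary
order along the cavity path, and both take as an input Talagrand's sharp
estimate $\nu(R_{1,2}^{2k})=O(N^{-k})$.

The purpose of this note is to prove the main theorem of \cite{BMRT} without
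either of these tools.

\begin{teo}\label{main}
Let $0\le\beta<1$, and let $(j_i,l_i)$, $1\le i\le k$, be pairs of indices with
$j_i\ne l_i$. There are constants $C(\beta,j)$, depending also on these pairs,
such that for every $n\ge\lceil k/2\rceil$,
$$
\nu\Big(\prod_{i=1}^k\si_N^{j_i}\si_N^{l_i}R_{j_i,l_i}\Big)
=\sum_{j=\lceil k/2\rceil}^n\frac{C(\beta,j)}{N^j}+O\Big(\frac1{N^{n+1}}\Big).
$$
\end{teo}

\begin{obs}
Taking $2k$ copies of the pair $(1,2)$, we recover
$\nu(R_{1,2}^{2k})=O(N^{-k})$. The theorem also contains the decomposition in
\cite[Proposition 1.4]{BMRT}, with only the terms $r=0$ present.
\end{obs}

For the second moment the first coefficients are as follows.

\begin{teo}\label{second}
In the expansion of $\nu(R_{1,2}^2)$ one has
$$
C(\beta,1)=\frac1{1-\beta^2},\qquad
C(\beta,2)=-\frac{\beta^2(1+\beta^2)}{(1-\beta^2)^4},
$$
$$
C(\beta,3)=\frac{2\beta^4(6+19\beta^2+4\beta^4-5\beta^6)}{3(1-\beta^2)^7}.
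$$
\end{teo}

\begin{obs}
These are the values of \cite{BMRT}, where the third comes from a computer
program, except that the arXiv version omits the factor $\beta^4$ in
$C(\beta,3)$. The coefficient must vanish at $\beta=0$, where
$\nu(R_{1,2}^2)=1/N$.
\end{obs}

The ingredients of our proof are classical. The cavity path, its derivative and
the use of the symmetry between sites are from \cite{Tbk}. Regarding the last
spin as a random field is a familiar gauge argument; see for instance
\cite{Ba}. Lemma \ref{rough} is a weak form of the argument of \cite{Tsf} that
combines a second moment with concentration, and the use of the cavity method to
sharpen a weak bound is also due to Talagrand. The cancellation that produces
the factor $1-\beta^2$ is the one in \cite{BMRT,B}. The simplification comes
from the induction. We prove the expansion along the whole cavity path at once,
so that each error term of the first order computation already has an expansion
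by the induction hypothesis.

Section 2 sets up the cavity method and Section 3 proves a rough bound for the
overlap. Theorem \ref{main} is proved in Section 4. Section 5, which is not
needed for Theorem \ref{main}, computes the constants of Theorem \ref{second}.

The letter $K$ denotes a constant that may change from line to line. Such
constants, and those implied by $O(\cdot)$, are uniform in $N$, in $t\in[0,1]$,
and in $\beta$ on compact subsets of $[0,1)$.

\section{The cavity method}

Put $\tau_i=\si_i\si_N$ for $i<N$. The map $\si\mapsto\tau\in\Sigma_{N-1}$ is
two-to-one, and $-\beta H_N(\si)=X_1(\tau)$, where
$$
X_t(\tau)=\frac\beta{\sqrt N}\sum_{i<j<N}g_{i,j}\tau_i\tau_j
+\beta\sqrt{\frac tN}\sum_{i<N}g_{i,N}\tau_i,\qquad t\in[0,1].
$$
Let $\la\cdot\ra_t$ denote the average over independent replicas with weights
$e^{X_t(\tau)}/Z(t)$, and let $\nu_t=\E\la\cdot\ra_t$. Thus $\nu_1$ agrees with
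$\nu$ on functions of the $\tau^a$. Set
$$
q_{a,b}=\frac1N\sum_{i<N}\tau_i^a\tau_i^b,\qquad
x_{a,b}=q_{a,b}+\frac1N=\si_N^a\si_N^bR_{a,b}.
$$
A \emph{list} $I$ is a finite sequence of $|I|$ pairs $\{a,b\}$ with $a\ne b$,
repetitions being allowed. It is \emph{even} if each index occurs in it an even
number of times. We write $q_I$, $x_I$, $R_I$ for the corresponding products
over $I$. Theorem \ref{main} is then a statement about $\nu_1(x_I)$.

There is one symmetry at each end of the path.

\begin{prop}\label{sym}
(a) If $I$ is not even, then $\nu_0(q_I)=0$.

(b) If $I$ is even and $J$ is $I$ with one pair deleted, then
$\nu_1(x_I)=\nu_1(x_J)$.
\end{prop}

\begin{proof}
(a) We have $X_0(-\tau)=X_0(\tau)$, and reversing a replica that occurs an odd
number of times changes the sign of $q_I$.

(b) Let $\{a,b\}$ be the deleted pair. As $I$ is even, $x_I=R_I$ and
$x_J=\si_N^a\si_N^bR_J$. The sites are exchangeable under $\nu$, so
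$\nu(\si_i^a\si_i^bR_J)$ does not depend on $i$. Its average over $i\le N$ is
$\nu(R_I)$.
\end{proof}

The two ends are linked by Talagrand's formula, whose proof we include. For
integers $r\ge1$ and $u$, let
$$
L_{r,u}=\sum_{a<b\le r}q_{a,b}+u\sum_{a\le r}q_{a,r+1}
+\frac{u(u-1)}2\,q_{r+1,r+2},\qquad L_r=L_{r,-r}.
$$

\begin{prop}\label{deriv}
For every nonrandom function $f$ of $\tau^1,\dots,\tau^r$,
\begin{equation}\label{cav}
\nu_t(f)=\nu_0(f)+\beta^2\int_0^t\nu_s(fL_r)\,ds .
\end{equation}
\end{prop}

\begin{proof}
Regard $Z=Z(t)$ and $Y=Z^r\la f\ra_t$ as functions of the fields
$y_i=\beta\sqrt{t/N}\,g_{i,N}$. Differentiation in $y_i$ inserts a factor
$\tau_i$ in the sum $Z$, and a factor $S_i=\sum_{a\le r}\tau_i^a$ in the sum
$Y$. Hence
$$
\partial_{y_i}^2(YZ^u)=Z^{r+u}\big\la f\,\big(S_i^2+u+2uS_i\tau_i^{r+1}
+u(u-1)\tau_i^{r+1}\tau_i^{r+2}\big)\big\ra_t .
$$
The $y_i$ are independent Gaussians of variance $\beta^2t/N$, so the heat
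equation gives
\begin{equation}\label{heat}
\frac d{dt}\E[YZ^u]=\frac{\beta^2}{2N}\sum_{i<N}\E\,\partial_{y_i}^2(YZ^u)
=\beta^2\,\E\Big[Z^{r+u}\Big\la f\Big(L_{r,u}+(r+u)\frac{N-1}{2N}\Big)\Big\ra_t\Big].
\end{equation}
Take $u=-r$ and integrate.
\end{proof}

\section{A rough bound for the overlap}

The only estimate we need is the following. Any fixed positive exponent in place
of $1/4$ would serve equally well.

\begin{lema}\label{rough}
For $0\le\beta<1$ and every list $I$, we have $\nu_t(|q_I|)\le KN^{-|I|/4}$.
\end{lema}

We use two textbook inequalities. The Paley--Zygmund inequality states that
$\Pb(W\ge\frac12)\ge1/(4\E W^2)$ if $W\ge0$ and $\E W=1$. Gaussian concentration
states that $\Pb(F-\E F\ge v)\le e^{-v^2/(2\ell^2)}$ for $v\ge0$, if $F$ is an
$\ell$-Lipschitz function of a standard Gaussian vector.

\begin{proof}
Write $q=q_{1,2}$ and $W=W_t=Z(t)/\E Z(t)$, and let $\av$ be the uniform average
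over configurations. The variance of $X_t(\tau)$ does not depend on $\tau$, and
\begin{equation}\label{cov}
\Gamma:=\E X_t(\tau^1)X_t(\tau^2)
=\frac{\beta^2}2\Big(Nq^2-\frac{N-1}N\Big)+t\beta^2q\le\frac{\beta^2}2Nq^2+1 .
\end{equation}
For $0\le\lambda<1$ and a standard Gaussian $\xi$, we also have
\begin{equation}\label{gauss}
\av\,e^{\lambda Nq^2/2}=\E\cosh^{N-1}\big(\xi\sqrt{\lambda/N}\big)
\le\E e^{\lambda\xi^2/2}=(1-\lambda)^{-1/2}.
\end{equation}
Let $\delta=(1-\beta^2)/4$ and $U=W^2e^{\delta Nq^2}$. By (\ref{cov}) and
(\ref{gauss}),
\begin{equation}\label{mom}
\E W^2\le\E\la U\ra_t=\av\,e^{\delta Nq^2+\Gamma}\le K .
\end{equation}

Let $W'$ be an independent copy of $W$. The centered variable $\log W'-\log W$
is a function of $N(N-1)$ Gaussians, with partial derivatives bounded by
$N^{-1/2}$. It is therefore $\sqrt N$-Lipschitz, and
$$
\Pb\big(W'\ge\tfrac12\big)\,\Pb\big(W\le\tfrac12e^{-v}\big)
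\le\Pb(\log W'-\log W\ge v)\le e^{-v^2/(2N)} .
$$
The first factor is at least $1/K$, by Paley--Zygmund and (\ref{mom}). So
$\log^+(1/W)$ has norm at most $K\sqrt N$ in each $L^d$, $1\le d<\infty$. By
(\ref{mom}), $\log^+U$ has norm at most $K$ in each $L^d$, under the joint law
of the disorder and the replicas. Since
$$
\delta Nq^2\le\log^+U+2\log^+(1/W),
$$
the $L^d$ norms of $q$ are $O(N^{-1/4})$. H\"older's inequality concludes the
proof.
\end{proof}

\section{Proof of the main result}

Fix integers $k\ge0$ and $n\ge k/2$. Let $\ce$ be the vector space of functions
of $(N,t)$ of the form
$$
\sum_{k/2\le j\le n}\frac{c_j(t)}{N^j}+O\Big(\frac1{N^{n+1}}\Big),
$$
where $j$ runs over integers and the $c_j$ are polynomials. This space is stable
under integration from $0$ to $t$, and under evaluation at $t=0$ or $t=1$. We
write $\varphi\equiv\psi$ when $\varphi-\psi\in\ce$.

\begin{defin}
A monomial $P=N^{-j}q_I$, with $j\ge0$ an integer, has \emph{height} $4j+|I|$.
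It is \emph{admissible} if $2j+|I|\ge k$.
\end{defin}

\begin{prop}\label{key}
For $0\le\beta<1$, every admissible monomial $P$ satisfies $\nu_t(P)\in\ce$.
\end{prop}

\begin{proof}
We use descending induction on the height $h$. Lemma \ref{rough} gives
$\nu_t(P)=O(N^{-h/4})$, which settles all $h\ge4(n+1)$. Suppose now that the
claim holds for heights greater than $h$.

Multiplying an admissible monomial by some $q_{a,b}$ keeps it admissible and
raises its height. Hence, by (\ref{cav}) and the induction hypothesis,
\begin{equation}\label{flat}
\nu_t(Q)\equiv\nu_0(Q)\quad\text{for every admissible monomial $Q$ of height $h$.}
\end{equation}
It thus suffices to show that $\nu_0(P)\equiv0$ for an admissible $P=N^{-j}q_I$
of height $h$. If $I$ is empty this is clear, because then $j\ge k/2$. If $I$ is
not even, it is Proposition \ref{sym}(a). Otherwise, delete a pair $\{a,b\}$
from $I$ to get a list $J$, and put $P'=N^{-j}q_J$.

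Expand both sides of the identity $\nu_1(N^{-j}x_I)=\nu_1(N^{-j}x_J)$ of
Proposition \ref{sym}(b), using $x=q+1/N$. Compared with $P$, the monomial $P'$
has $2j+|I|$ and the height both smaller by one. Each replacement of a factor
$q$ by $1/N$ raises the former by one and the latter by three. So all the
monomials that appear, apart from $P$ and $P'$, are admissible and of height
greater than $h$. Therefore
\begin{equation}\label{left}
\nu_1(P')\equiv\nu_1(P)\equiv\nu_0(P).
\end{equation}

On the other hand, $\nu_0(P')=0$ since $J$ is not even. Let $r$ be the largest
index in $I$. Then $P'L_r$ is a linear combination of admissible monomials of
height $h$, so (\ref{cav}) and (\ref{flat}) give
\begin{equation}\label{right}
\nu_1(P')=\beta^2\int_0^1\nu_s(P'L_r)\,ds\equiv\beta^2\nu_0(P'L_r)=\beta^2\nu_0(P).
\end{equation}
The last equality follows from Proposition \ref{sym}(a): the only pair that
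completes $J$ to an even list is $\{a,b\}$, and $q_{a,b}$ has coefficient $1$ in
$L_r$. Comparing (\ref{left}) and (\ref{right}), we find
$(1-\beta^2)\nu_0(P)\equiv0$, and so $\nu_0(P)\equiv0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $I$ be the list of the $k$ given pairs. The product
$x_I=\prod_I(q_{a,b}+1/N)$ is a sum of monomials $N^{-j}q_{I'}$ with
$j+|I'|=k$, all of which are admissible. Hence $\nu_1(x_I)\in\ce$. The
coefficients do not depend on $n$, by uniqueness of asymptotic expansions.
\end{proof}

\section{Expansion of $\nu(R_{1,2}^2)$}

We now prove Theorem \ref{second}. The computation is the loop expansion of the
replica method, as used in the physics literature for finite size corrections
\cite{PRS}. The induction above justifies letting the number of replicas be
zero.

\medskip\noindent
\emph{Step 1: polynomial dependence on the number of replicas.}
For an integer $m\ge0$, set
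$$
\nu_{t,m}(f)=\E\big[W_t^m\la f\ra_t\big]\big/\E W_0^m ,
$$
so that $\nu_{t,0}=\nu_t$ and $\nu_{0,m}(1)=1$. Fix $m\ge2$ and suppose that
$\beta\le1/(2m)$. The results of Sections 2 and 3 extend to $\nu_{t,m}$ as
follows.
\begin{itemize}
\item Proposition \ref{sym} is unchanged, since $W_1=Z_N/\E Z_N$ is invariant
under permutations of the sites.
\item Formula (\ref{cav}) holds with $L_{r,m-r}$ in place of $L_r$. Indeed, take
$u=m-r$ in (\ref{heat}). The constant term is cancelled by the derivative of
$(\E Z(t))^{-m}$, because $\E Z(t)=e^{t\beta^2(N-1)/(2N)}\,\E Z(0)$.
\item Since $\binom{2m}2\beta^2\le\frac12$, H\"older's inequality with
(\ref{cov}) and (\ref{gauss}) gives $\E W_t^{2m}\le K$. Also $\E W_0^m\ge1$.
Lemma \ref{rough} then extends by Cauchy--Schwarz.
\end{itemize}
So the proof of Proposition \ref{key} applies to $\nu_{t,m}$. It produces the
coefficients by one finite sequence of operations for all $m$, including $m=0$.
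These are integrations of polynomials in $t$, divisions by $1-\beta^2$, and
linear combinations with coefficients polynomial in $m$ and $\beta^2$. Apply
this to $\nu_{1,m}(x_{1,2}^2)$ and to $\nu_{1,m}(1)$. The latter tends to $1$ by
(\ref{cav}) and Lemma \ref{rough}, so we may take the quotient:
\begin{equation}\label{rho}
\rho_m:=\frac{\E[W_1^m\la R_{1,2}^2\ra]}{\E W_1^m}
=\sum_{j=1}^3\frac{c_j(m,\beta)}{N^j}+O(N^{-4}).
\end{equation}
Here $c_j$ is a polynomial in $m$, $\beta^2$ and $(1-\beta^2)^{-1}$, and
$c_j(0,\beta)=C(\beta,j)$. It is therefore enough to identify $c_j$ for $m\ge2$
and small $\beta>0$.

\medskip\noindent
\emph{Step 2: Laplace's method.}
Write $M_i=\binom mi$. For $y=(y_e)$ indexed by the edges of the complete graph
on $\{1,\dots,m\}$, let
$\Phi(y)=\log\av\exp\sum_{a<b}y_{a,b}\varepsilon_a\varepsilon_b$, the average
being over $\varepsilon\in\{-1,1\}^m$. With $\xi$ a standard Gaussian vector,
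\begin{equation}\label{HS}
\E W_1^m=\av\exp\Big(\frac{\beta^2}2\sum_{a<b\le m}(NR_{a,b}^2-1)\Big)
=e^{-\beta^2M_2/2}\,\E\,e^{N\Phi(\beta\xi/\sqrt N)} .
\end{equation}
The first expression shows that
\begin{equation}\label{dlog}
\frac{\partial}{\partial(\beta^2)}\log\E W_1^m=\frac{M_2}2\,(N\rho_m-1).
\end{equation}
Hoeffding's lemma gives $\Phi(y)\le M_2|y|^2/2$, and $M_2\beta^2\le1/8$. So
Laplace's method at $y=0$ applies to the second expression in (\ref{HS}). Write
$\Phi(y)=|y|^2/2+V_3+V_4+\cdots$, with $V_d$ homogeneous of degree $d$.
Absorbing the quadratic term into the Gaussian density, we get
$\log\E W_1^m=F_0+F_1/N+F_2/N^2+o(N^{-2})$, where
\begin{align*}
F_0&=-\tfrac12M_2\big(\beta^2+\log(1-\beta^2)\big),\qquad
F_1=\kappa(V_4)+\tfrac12\kappa(V_3,V_3),\\
F_2&=\kappa(V_6)+\tfrac12\kappa(V_4,V_4)+\kappa(V_3,V_5)
+\tfrac12\kappa(V_3,V_3,V_4)+\tfrac1{24}\kappa(V_3,V_3,V_3,V_3).
\end{align*}
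Here $\kappa$ denotes joint cumulants when the $y_e$ are independent centered
Gaussians of variance $p=\beta^2/(1-\beta^2)$. Insert (\ref{rho}) into
(\ref{dlog}), integrate from $0$, and compare coefficients. Since
$dp/d(\beta^2)=(1+p)^2$, this yields
\begin{equation}\label{cF}
c_1=\frac1{1-\beta^2},\qquad
c_{j+1}=\frac{2(1+p)^2}{M_2}\,\frac{\partial F_j}{\partial p}\quad(j=1,2).
\end{equation}

\medskip\noindent
\emph{Step 3: the cumulants.}
We have $\Phi=\sum_e\log\cosh y_e+\log\sum_G\prod_{e\in G}\tanh y_e$, where $G$
runs over the simple graphs on $\{1,\dots,m\}$ with all degrees even. Let
$y_G=\prod_{e\in G}y_e$, and let $D_d$ be the sum of $y_G$ over the cycles of
length $d$. With $T$ running over triangles,
$$
V_3=D_3,\qquad V_4=D_4-\tfrac1{12}\sum_ey_e^4,\qquad
V_5=D_5-\tfrac13\sum_Ty_T\sum_{e\in T}y_e^2 ,
$$
and $V_6=\frac1{45}\sum_ey_e^6-\frac12D_3^2$ plus monomials of mean zero. There
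are $M_2$ edges, $M_3$ triangles and $3M_4$ cycles of length four. The Gaussian
moments $1,3,15,105$ then give
\begin{align*}
\kappa(V_4)&=-\tfrac14M_2\,p^2, &
\kappa(V_3,V_3)&=M_3\,p^3,\\
\kappa(V_6)&=(\tfrac13M_2-\tfrac12M_3)\,p^3, &
\kappa(V_4,V_4)&=(\tfrac23M_2+3M_4)\,p^4,\\
\kappa(V_3,V_5)&=-3M_3\,p^4, &
\kappa(V_3,V_3,V_4)&=(12M_4-3M_3)\,p^5,\\
\kappa(V_3,V_3,V_3,V_3)&=(24M_3+96M_4)\,p^6 . &&
\end{align*}
For $\kappa(V_3,V_3,V_4)$, each four-cycle is the symmetric difference of four
ordered pairs of triangles, and each edge of each triangle contributes
$-(15-3)/12$. For the last cumulant there are three contributions:
\begin{itemize}
\item one triangle taken four times gives $(27-3)M_3$;
\item two triangles with a common edge, each taken twice, give
$(3-1)\cdot6\cdot6M_4$;
\item the four faces of a tetrahedron give $24M_4$.
\end{itemize}

By Step 1, (\ref{cF}) is an identity between polynomials in $m$. At $m=0$, the
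polynomials $M_3/M_2=(m-2)/3$ and $M_4/M_2=(m-2)(m-3)/12$ equal $-2/3$ and
$1/2$. There,
$$
\frac{F_1}{M_2}=-\frac{p^2}4-\frac{p^3}3,\qquad
\frac{F_2}{M_2}=\frac23p^3+\frac{37}{12}p^4+4p^5+\frac43p^6 .
$$
Hence
$$
C(\beta,2)=-(1+p)^2(p+2p^2),\qquad
C(\beta,3)=\tfrac23(1+p)^2p^2\,(6+37p+60p^2+24p^3).
$$
Substituting $p=\beta^2/(1-\beta^2)$ proves Theorem \ref{second}. \hfill$\Box$

\begin{thebibliography}{99}

\bibitem{ALR} M. Aizenman, J. L. Lebowitz and D. Ruelle. Some rigorous results
on the Sherrington--Kirkpatrick spin glass model. \emph{Comm. Math. Phys.} 112
(1987), 3--20.

\bibitem{BMRT} X. Bardina, D. M\'arquez-Carreras, C. Rovira and S. Tindel.
Higher order expansions for the overlap of the SK model. In \emph{Seminar on
Stochastic Analysis, Random Fields and Applications IV}, Birkh\"auser, 2004,
21--43. arXiv:math/0211422.

\bibitem{Ba} A. Barra. Irreducible free energy expansion and overlaps locking in
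mean field spin glasses. \emph{J. Stat. Phys.} 123 (2006), 601--614.

\bibitem{B} S. de Carvalho Bezerra. The expansion for the overlap function.
arXiv:0804.1339 (2008).

\bibitem{BT} S. de Carvalho Bezerra and S. Tindel. On the multiple overlap
function of the SK model. \emph{Publ. Mat.} 51 (2007), 163--199.

\bibitem{CN} F. Comets and J. Neveu. The Sherrington--Kirkpatrick model of spin
glasses and stochastic calculus: the high temperature case. \emph{Comm. Math.
Phys.} 166 (1995), 549--564.

\bibitem{DK} P. S. Dey and T. Kang. Fluctuations for the
Sherrington--Kirkpatrick spin glass model near the critical temperature.
arXiv:2603.05636 (2026).

\bibitem{PRS} G. Parisi, F. Ritort and F. Slanina. Critical finite-size
corrections for the Sherrington--Kirkpatrick spin glass. \emph{J. Phys. A} 26
(1993), 247--259.

\bibitem{Tsf} M. Talagrand. The Sherrington--Kirkpatrick model: a challenge for
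mathematicians. \emph{Probab. Theory Related Fields} 110 (1998), 109--176.

\bibitem{Tbk} M. Talagrand. \emph{Spin Glasses: A Challenge for Mathematicians}.
Springer, 2003.

\end{thebibliography}

\end{document}
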